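# Globally Maximizing a Sum of Concave-Convex Ratios: Evaluation Bounds Tight in the Dimension and the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of function values and subgradients are needed to maximize a sum of $p\ge2$ concave-convex ratios over a convex body in $R^n$ to relative accuracy $\varepsilon$. Let $p$ be fixed, $\varepsilon$ small and the body known, and let the numerators and denominators take values in $[1,2]$ on it. Then the answer is $\Theta(n\varepsilon^{-q/2})$, where $q=\min\{n,p-1\}$. It is attained by a deterministic branch and bound algorithm, and no randomized algorithm has a better order. If, in addition, the body lies in the unit ball and the gradients are bounded and $\nu$-Hölder with constant one, the optimal order is $\min\{n,\varepsilon^{-2/(1+3\nu)}\}\,\varepsilon^{-q/2}$. Both results hold in every dimension, with no logarithmic gap. Only evaluations are counted, not arithmetic operations.

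## 1. Introduction

This paper concerns the problem

$$
\text{(P)}\qquad v=\max_{x\in X}\ f(x),\qquad f(x)=\sum_{i=1}^p\frac{f_i(x)}{g_i(x)}. \tag{1}
$$

Here $p\ge 2$, each $f_i:R^n\to R$ is concave, each $g_i:R^n\to R$ is convex, and $X$ is a convex body, that is, a compact convex set with nonempty interior. Differentiability is not required. We assume that numbers $\alpha_i,\beta_i>0$ and $\kappa\ge2$ are known such that

$$
\alpha_i\le f_i(x)\le\kappa\alpha_i,\qquad \beta_i\le g_i(x)\le\kappa\beta_i\qquad(x\in X). \tag{2}
$$

Such numbers exist whenever the functions are positive on $X$.

An *evaluation* at $x\in X$ returns all values $f_i(x),g_i(x)$, supergradients $f_i'(x)$ and subgradients $g_i'(x)$. At $x\notin X$ it returns a closed halfspace that contains $X$ and has $x$ on its boundary. A convex body $X^0\supseteq X$ is given, and $V=\ln(\operatorname{vol}X^0/\operatorname{vol}X)$. If $X$ is known, for instance as an explicit polytope, we take $X^0=X$ and $V=0$. A point $x\in X$ is *$\varepsilon$-optimal* if $f(x)\ge(1-\varepsilon)v$.

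Zhou and Yang [1] solve (P), for differentiable data, by branching in $R^p$ and solving convex programs at each node. Their main theorem, Theorem 10 of [1], states convergence without a rate. Earlier convergent methods are due to Benson [2, 3], and the problem is NP-hard [4]. For a fixed number of affine ratios, fully polynomial approximation schemes are known [5, 6]. For nonlinear data, Xia et al. [7] minimize one fraction plus a convex function in $O(1/\varepsilon)$ iterations. Pham and Mai [8] treat a sum of $p$ ratios from pricing with $O(\varepsilon^{-p})$ convex programs. Half-integer exponents arising from second-order errors are known for indefinite quadratic programs [9] and for difference-of-convex programs [10].

A count of convex programs does not settle the cost of (P), because each program itself requires evaluations. A general convex program needs order $n\ln(1/\varepsilon)$ of them [11]. We know of no earlier matching upper and lower bounds on the total number for (P). We prove the following.

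First, we give a branch and bound algorithm that, for $0<\varepsilon<1$, finds an $\varepsilon$-optimal point with at most

$$
C\left[n\ln\kappa\left(\frac{11\ln\kappa}{\sqrt\varepsilon}\right)^{p-1}+V\right] \tag{3}
$$

evaluations, where $C$ is absolute (Theorem 9). Solving the nodes separately by a cutting plane method would give an extra factor $\ln(1/\varepsilon)$. We avoid it by showing that the volume reduction obtained at one node carries over to nearby nodes. Under a quadratic growth condition, the bound becomes $O(n\ln(2/\varepsilon)+V)$, with a constant depending on that condition, $p$ and $\kappa$ (Corollary 10).

Second, we determine the optimal order on the following normalized classes.

* $\mathcal P$ consists of the problems with $X$ known and $1\le f_i,g_i\le2$ on $X$.
* $\mathcal P_\nu$, $0\le\nu\le1$, consists of the problems in $\mathcal P$ for which $X$ lies in the Euclidean unit ball and each $\psi\in\{f_i,g_i\}$ satisfies $|\psi'(x)|\le1$ and $|\psi'(x)-\psi'(y)|\le|x-y|^\nu$ for distinct $x,y\in X$.

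Put $q=\min\{n,p-1\}$. For every $n$, and every $\varepsilon$ below a threshold depending only on $p$, the optimal number of evaluations is

$$
\Theta\big(n\,\varepsilon^{-q/2}\big)\ \text{ on }\mathcal P,\qquad
\Theta\big(\min\{n,\varepsilon^{-2/(1+3\nu)}\}\,\varepsilon^{-q/2}\big)\ \text{ on }\mathcal P_\nu . \tag{4}
$$

The constants depend only on $p$ (Theorem 16). For example, the smooth class $\mathcal P_1$ requires exactly order $\varepsilon^{-p/2}$ evaluations in high dimension. The lower bounds hold for randomized algorithms, and already for differentiable data on a box, which is within the setting of [1].

Several ingredients come from earlier work. Our reformulation is a homogeneous version of the quadratic transform in [1, 12]. The reduction from $p$ to $p-1$ parameters is familiar for affine ratios [13]. The cutting step combines the center of gravity method (see [11]) with level sets of a cutting plane model, as in [14]. The lower bound uses the local smoothing of Guzmán and Nemirovski [15]. It also uses the principle that a query of a random maximum discloses few coordinates, which underlies the convex lower bounds in [16, 17]. The new steps are the volume comparison between nodes and the construction of many independent hard convex problems inside one instance of (P).

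Section 2 derives an equivalent problem (P1), and Section 3 constructs its relaxation. Section 4 contains the algorithm and the upper bounds. Section 5 gives the examples that prove optimality, and Section 6 concludes. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the maximum norm, and $d=p-1$. The symbols $c_p,C_p$ denote positive constants that depend only on $p$ and may change from line to line.

## 2. Equivalent Program

For $a\in R^d$, put $a_p=0$ and $u_i=e^{a_i}$. For $x\in X$, define

$$
N_a(x)=\Big(\sum_{i=1}^pu_i\sqrt{f_i(x)}\Big)^2,\qquad D_a(x)=\sum_{i=1}^pu_i^2g_i(x),\qquad \rho(x,a)=\ln\frac{N_a(x)}{D_a(x)} .
$$

The ratio $N_a/D_a$ is the maximum, along the ray through $u$, of the function $\sum_i(2u_i\sqrt{f_i}-u_i^2g_i)$ used in [1].

Let $h_i=\sqrt{f_i}/g_i$, and define $a(x)\in R^d$ by $a_i(x)=\ln(h_i(x)/h_p(x))$. By (2), $a(x)$ lies in the cube $H^0$ of side $3\ln\kappa$ whose center has coordinates $\ln\big(\sqrt{\alpha_i}\beta_p/(\sqrt{\alpha_p}\beta_i)\big)$.

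**Proposition 1.** *On $X$, the function $N_a$ is concave and $D_a$ is convex. Moreover, $D_a(y)\le\kappa D_a(x)$ for all $x,y\in X$.*

*Proof.* We have $N_a=\sum_{i,j}u_iu_j\sqrt{f_if_j}$, and the geometric mean is concave and nondecreasing. The statements about $D_a$ follow from the convexity of the $g_i$ and from (2). □

**Lemma 2.** *Let $x\in X$, $a,a'\in R^d$ and $U\ge\ln f(x)$. Then*

$$
\ln f(x)-2\|a-a(x)\|^2\le\rho(x,a)\le\ln f(x), \tag{5}
$$

$$
U-\rho(x,a)\le2\big(U-\rho(x,a')\big)+4\|a-a'\|^2 . \tag{6}
$$

*Proof.* Since $f=\sum g_ih_i^2$ and $\sqrt{N_a}=\sum g_iu_ih_i$, Lagrange's identity gives

$$
fD_a-N_a=\sum_{i<j}g_ig_j(u_ih_j-u_jh_i)^2 . \tag{7}
$$

Hence $\rho(x,\cdot)$ attains its maximum $\ln f(x)$ at $a(x)$.

Fix $w\in R^d$ and put $w_p=0$. The function $t\mapsto\ln N_{a+tw}(x)$ is convex. The second derivative of $t\mapsto\ln D_{a+tw}(x)$ is the variance of the numbers $2w_i$ under a probability distribution, so it is at most $4\|w\|^2$. Therefore

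$$
\frac{d^2}{dt^2}\rho(x,a+tw)\ge-4\|w\|^2 .
$$

Taylor's formula at the maximizer $a(x)$ proves (5). The same bound gives

$$
\rho(x,a)+\rho(x,2a'-a)\ge2\rho(x,a')-4\|a-a'\|^2 .
$$

Since $\rho(x,2a'-a)\le U$, inequality (6) follows. □

Consider the problem

$$
\text{(P1)}\qquad\max_{a\in H^0}\varphi(a),\qquad\varphi(a)=\max_{x\in X}\rho(x,a).
$$

**Theorem 3.** *The optimal value of (P1) is $\ln v$. If $x^*$ solves (P), then $a(x^*)$ solves (P1). If $a^*$ solves (P1), then every maximizer of $\rho(\cdot,a^*)$ solves (P).*

*Proof.* All three statements follow from $\rho(x,a)\le\ln f(x)=\rho(x,a(x))$ and $a(x)\in H^0$. □

## 3. Relaxation Problem for Problem (P1)

All nodes share one relaxation, built from the evaluations made so far. Let $F$ be the set of feasible points evaluated, and put

$$
\bar f_i(x)=\min\Big\{\kappa\alpha_i,\ \min_{y\in F}\big[f_i(y)+f_i'(y)^T(x-y)\big]\Big\},
$$

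$$
\bar g_i(x)=\max\Big\{\beta_i,\ \max_{y\in F}\big[g_i(y)+g_i'(y)^T(x-y)\big]\Big\}.
$$

Let $\bar X$ consist of the points of $X^0$ that lie in all returned halfspaces and satisfy $\bar f_i\ge\alpha_i$ and $\bar g_i\le\kappa\beta_i$ for all $i$. On $X$ we have $\bar f_i\ge f_i$ and $\bar g_i\le g_i$, so $X\subseteq\bar X$.

The data $\bar X,\bar f_i,\bar g_i$ define a problem of the form (P) that satisfies (2) with the same constants. Thus Section 2 applies to it. We mark its quantities with a bar and write $\bar U=\ln\bar v\ge\ln v$. These quantities can be computed without further evaluations. As evaluations are added, $\bar X$ shrinks and $\bar\rho,\bar\varphi,\bar U$ do not increase. Also, $\bar\rho(x,a)=\rho(x,a)$ for $x\in F$.

By Proposition 1, the level sets

$$
S(a,\tau)=\{x\in\bar X\mid\bar\rho(x,a)\ge\tau\}
$$

are compact and convex.

**Lemma 4.** *Let $\delta>0$, $B\ge0$ and $\bar\varphi(a)\ge\tau+\delta$. Then*

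$$
\operatorname{vol}S(a,\tau-B)\le(1+\kappa B/\delta)^n\operatorname{vol}S(a,\tau), \tag{8}
$$

$$
\operatorname{vol}X\le(1+\kappa/\delta)^n\operatorname{vol}S(a,\tau). \tag{9}
$$

*Proof.* The function $G=e^{-\tau}\bar N_a-\bar D_a$ is concave on $\bar X$, and $S(a,\tau)$ is the set where $G\ge0$. Let $\hat x$ maximize $\bar\rho(\cdot,a)$. Then $G(\hat x)\ge\delta\bar D_a(\hat x)$. For $y\in S(a,\tau-B)$,

$$
G(y)\ge(e^{-B}-1)\bar D_a(y)\ge-\kappa B\,\bar D_a(\hat x).
$$

Hence the homothety with center $\hat x$ and ratio $\delta/(\delta+\kappa B)$ maps $S(a,\tau-B)$ into $S(a,\tau)$. This proves (8). Every $y\in X$ satisfies $G(y)\ge-\kappa\bar D_a(\hat x)$, so the same argument proves (9). □

## 4. Algorithm and Convergence

The algorithm refines $H^0$ one level at a time. The order of the cubes within a level matters for the analysis.

### 4.1. Branching Rule

A cube of level $k$ has side $\ell_k=2^{-k}\cdot3\ln\kappa$. We put $\delta_k=\ell_k^2$. Iteration $k$ examines an ordered list $Q_k$ of such cubes, starting with $Q_0=(H^0)$. To form $Q_{k+1}$, replace each cube retained in $Q_k$, at its place in the list, by its $2^d$ subcubes of half the side. The descendants of any cube are therefore consecutive in each later list.

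### 4.2. Lower Bound and Upper Bound

The incumbent is a point of $F$ with the largest value of $f$, and $\mathrm{LB}$ is the logarithm of that value. For a cube $H$ of level $k$ with center $a$, put

$$
\mathrm{LB}(H)=\max_{x\in F}\rho(x,a),\qquad b(H)=\max\{\mathrm{LB}(H),\ \mathrm{LB}-3\delta_k\}.
$$

These numbers never decrease, and $b(H)\le\mathrm{LB}\le\ln v$. Applying (5) to the relaxation gives the upper bound

$$
\ln\bar f(x)\le\bar\varphi(a)+\delta_k/2\qquad\text{if }x\in\bar X\text{ and }\bar a(x)\in H. \tag{10}
$$

### 4.3. Branch and Bound Algorithm

Let $0<\varepsilon<1$. The relaxation and all bounds are updated after every evaluation.

*Step 0 (initialization).* Evaluate at the centroid of $\bar X$ until a feasible point is found. Set $k=0$.

*Iteration $k$.*

*Step k.1.* For each $H\in Q_k$ in order, with center $a$, do the following.

1. While $\bar\varphi(a)>b(H)+2\delta_k$, evaluate at the centroid of $S(a,b(H)+\delta_k)$.
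2. Delete $H$ if $\mathrm{LB}(H)\le\mathrm{LB}-3\delta_k$. Otherwise retain it.

*Step k.2.* If $3\delta_k\le\varepsilon$, return the incumbent. Otherwise form $Q_{k+1}$ and begin iteration $k+1$.

We call $S(a,b(H)+\delta_k)$ the *search set* of the evaluation. Let $K$ be the least integer with $3\delta_K\le\varepsilon$. Then $K\ge1$, and $3\delta_{K-1}>\varepsilon$ gives

$$
2^K\le 11\ln\kappa/\sqrt\varepsilon. \tag{11}
$$

### 4.4. Convergence

We use Grünbaum's theorem [18]: a closed halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e<e^{-0.45}$ of its volume. In particular, Step 0 makes at most $1+V/0.45$ evaluations.

**Lemma 5.** *Successive search sets for the same cube decrease in volume by a factor of at least $e^{0.45}$. Every while loop is finite.*

*Proof.* Let $x$ be the centroid of a search set $S$, and let $S^+$ be the next search set for that cube. Then $S^+\subseteq S$.

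If $x\in X$, then after the update $\bar\rho(x,a)=\rho(x,a)\le b(H)$. Thus $x$ lies outside the convex set $S^+$. If $x\notin X$, the evaluation returns a halfspace containing $S^+$. In both cases $S^+$ lies in a halfspace with $x$ on its boundary, and Grünbaum's theorem applies.

By (9), every search set of level $k$ has volume at least $(1+\kappa/\delta_k)^{-n}\operatorname{vol}X$. So the loop ends. □

**Lemma 6.** *The following statements hold.*

*(i) At the end of iteration $k$, $\bar U\le\mathrm{LB}+3\delta_k$.*

*(ii) Throughout iteration $k$, $\bar U\le\mathrm{LB}+12\delta_k$.*

*(iii) Some cube is retained in iteration $k$, and the center $a$ of each retained cube satisfies $\varphi(a)\ge\ln v-15\delta_k$.*

*Proof.* (i) When the loop for a cube of level $j$ ends, $\bar\varphi(a)\le\mathrm{LB}+2\delta_j$. If the cube is deleted, then $\bar\varphi(a)\le\mathrm{LB}-\delta_j$. These inequalities remain true afterwards. The cubes of $Q_k$ and the cubes deleted earlier cover $H^0$. Now (10) proves (i).

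(ii) For $k\ge1$, use (i) and $\delta_{k-1}=4\delta_k$. For $k=0$, (2) gives $\bar U-\mathrm{LB}\le2\ln\kappa\le12\delta_0$.

(iii) Let $x^*$ solve (P). A cube of level $k$ containing $a(x^*)$ has $\bar\varphi(a)\ge\ln v-\delta_k/2>\mathrm{LB}-\delta_k$, so such a cube is never deleted. When a cube is retained, (ii) gives

$$
\varphi(a)\ge\mathrm{LB}(H)>\mathrm{LB}-3\delta_k\ge\ln v-15\delta_k. \qquad\square
$$

The next lemma is the key step. Moving to a nearby cube raises the logarithm of the search volume by only $O(n\ln\kappa)$, however small the tolerance is.

**Lemma 7.** *Let $S$ be a search set for a cube of level $k$ with center $a$. Let $S'$ be any later search set, for a cube with center $a'$. Then*

$$
\operatorname{vol}S'\le\Big[28\kappa\Big(1+\frac{\|a-a'\|^2}{\delta_k}\Big)\Big]^n\operatorname{vol}S .
$$

*Proof.* Let the barred quantities and $\mathrm{LB}$ refer to the moment when $S=S(a,\tau)$ is formed. Write $\delta=\delta_k$. The later cube has level at least $k$, so the threshold defining $S'$ is at least $\mathrm{LB}-2\delta$. The relaxation only becomes tighter. Hence every $x\in S'$ belongs to $\bar X$ and, by Lemma 6(ii), satisfies

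$$
\bar\rho(x,a')\ge\mathrm{LB}-2\delta\ge\bar U-14\delta .
$$

The loop condition gives $\bar U\ge\bar\varphi(a)>\tau+\delta$. Applying (6) to the relaxation, we obtain

$$
\bar\rho(x,a)\ge\bar U-28\delta-4\|a-a'\|^2\ge\tau-B,\qquad B=27\delta+4\|a-a'\|^2 .
$$

Thus $S'\subseteq S(a,\tau-B)$, and (8) completes the proof. □

Call a cube *active* if at least one evaluation is made in its loop.

**Lemma 8.** *Let $H_1,\dots,H_M$ be any active cubes, listed in the order in which they are examined. Let $H_j$ have center $a^j$ and level $k_j$, and let its loop make $T_j$ evaluations. Then*

$$
0.45\sum_{j=1}^M(T_j-1)\le V+n\ln(2\kappa4^K)+n\sum_{j<M}\ln\Big[28\kappa\Big(1+\frac{\|a^j-a^{j+1}\|^2}{\delta_{k_j}}\Big)\Big]. \tag{12}
$$

*Proof.* Let $S_j$ and $S_j'$ be the first and last search sets for $H_j$. By Lemma 5, the left side is at most

$$
\sum_{j=1}^M\ln\frac{\operatorname{vol}S_j}{\operatorname{vol}S_j'}=\ln\frac{\operatorname{vol}S_1}{\operatorname{vol}S_M'}+\sum_{j<M}\ln\frac{\operatorname{vol}S_{j+1}}{\operatorname{vol}S_j'} .
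$$

For the first term, use $S_1\subseteq X^0$, inequality (9) and $\delta_{k_M}\ge4^{-K}$. For the other terms, use Lemma 7. □

**Theorem 9.** *Assume (2), and let $0<\varepsilon<1$. The algorithm returns an $\varepsilon$-optimal point after at most $C(nW\ln\kappa+V)$ evaluations, where $C$ is absolute and*

$$
W=\sum_{k=0}^K(K-k+1)\,\#Q_k\ \le\ 4\Big(\frac{11\ln\kappa}{\sqrt\varepsilon}\Big)^{p-1}. \tag{13}
$$

*If the stopping test is omitted, every accumulation point of the incumbents solves (P).*

*Proof.* By Lemma 6(i), the incumbent after iteration $k$ has value at least $e^{-3\delta_k}v$. This proves $\varepsilon$-optimality. Since $f$ is continuous on $X$, it also proves the last statement.

Apply Lemma 8 to the sequence of all active cubes, if there are any. For $j<M$, write $k=k_j$ and define $r_j$ as follows. If $H_{j+1}$ also has level $k$, let $k-r_j$ be the level of the smallest common ancestor of the two cubes. Otherwise put $r_j=k$. In both cases $\|a^j-a^{j+1}\|\le2^{r_j}\ell_k$. The $j$th logarithm in the sum in (12) is therefore at most $\ln(56\kappa)+2r_j$.

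Count a cube as its own ancestor. By the branching rule, $H_j$ is the last active descendant of level $k$ of each of its ancestors of levels $k-r_j+1,\dots,k$. A cube has at most one last active descendant of level $k$. Consequently,

$$
\sum_{j<M,\ k_j=k}r_j\le\#Q_1+\dots+\#Q_k .
$$

Summing over $k$ gives $\sum_jr_j\le W$. Also $M\le W$ and $K+1\le W$. Hence (12), together with the cost of Step 0, gives the bound $C(nW\ln\kappa+V)$.

Finally, $\#Q_k\le2^{dk}$ and $d\ge1$ imply $W\le2^{dK}\sum_{j\ge0}(j+1)2^{-j}=4\cdot2^{dK}$. Now (11) proves (13). □

**Corollary 10.** *Suppose that, for a finite nonempty set $A\subset R^d$ and some $\sigma>0$,*

$$
\varphi(a)\le\ln v-\sigma\min_{a^*\in A}\|a-a^*\|^2\qquad(a\in H^0).
$$

*Then the algorithm, which uses neither $A$ nor $\sigma$, makes at most $C'(n\ln(2/\varepsilon)+V)$ evaluations. The constant $C'$ depends only on $p,\kappa,\sigma$ and $\#A$.*

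*Proof.* Put $L=1+2\sqrt{15/\sigma}$. Apply Lemma 6(iii) to the parent of a cube in $Q_k$, or to $H^0$ itself if $k=0$. It shows that the center of that cube is within $L\ell_k$ of a point of $A$. Assign each active cube to one such point.

Each resulting class has at most $(2L+1)^d$ cubes per level. Successive cubes of a class satisfy $\|a^j-a^{j+1}\|\le2L\ell_{k_j}$. Apply Lemma 8 to each class, add the results, and use (11). □

For the normalized classes we take $\alpha_i=\beta_i=1$, $\kappa=2$ and $V=0$. Theorem 9 then gives $C_pn\varepsilon^{-d/2}$ evaluations. The next two propositions improve this bound in low and in high dimension.

**Proposition 11.** *If $n\le d$, the algorithm makes at most $C_p\varepsilon^{-n/2}$ evaluations on every problem in $\mathcal P$.*

*Proof.* By Theorem 9 and (11), it suffices to show that at most $C_p2^{nk}$ cubes of level $k$ are retained. We use only Lemma 6(iii), and $\varphi$ is unchanged by an affine change of the variable $x$. By John's theorem [19], we may therefore assume that $X$ contains the unit ball and lies in the ball of radius $n$, both centered at $0$.

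For $a\in H^0$, choose a maximizer $x_a$ of $\rho(\cdot,a)$. Let $\psi$ range over the $2p$ concave functions $f_i,-g_i$. Let $s_\psi$ be the directional derivative of $\psi$ at $x_a$ in the direction $-x_a$. Concavity gives $s_\psi\ge\psi(0)-\psi(x_a)\ge-1$. Optimality of $x_a$ gives

$$
\sum_i\frac{u_i}{\sqrt{f_i(x_a)N_a(x_a)}}\,s_{f_i}+\sum_i\frac{u_i^2}{D_a(x_a)}\,s_{-g_i}\le0 .
$$

Since $1/3\le u_i\le3$, all coefficients lie in an interval $[c_p,C_p]$. Hence $s_\psi\le L$ for some $L$ depending only on $p$.

Let $y\in X$ and $r=|y-x_a|>0$. Put $t=r/(1+r)$ and $y'=(x_a-y)/r\in X$. Then $(1-t)y+ty'=(1-t)x_a$, so

$$
(1-t)\psi(y)+t\psi(y')\le\psi\big((1-t)x_a\big)\le\psi(x_a)+tL .
$$

As $\psi(y')\ge\psi(x_a)-1$, we get $\psi(y)-\psi(x_a)\le(L+1)r$. Thus all $f_i$ and $g_i$ are $(L+1)$-Lipschitz on the set $Y=\{x_a\mid a\in H^0\}$. It follows that $x\mapsto a(x)$ is $C_p$-Lipschitz on $Y$.

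The terms with $j=p$ in (7) show that, for $x\in X$ and $a\in H^0$,

$$
\ln f(x)-\rho(x,a)\ge1-\frac{N_a(x)}{f(x)D_a(x)}\ge c_p\|a-a(x)\|^2 .
$$

By Lemma 6(iii), a retained center of level $k$ therefore satisfies $\|a-a(x_a)\|\le C_p\ell_k$. Cover $Y$ by $C_p2^{nk}$ sets of diameter at most $\ell_k$. The retained centers $a$ whose points $x_a$ lie in one such set are within $C_p\ell_k$ of each other. There are at most $C_p$ of them, which proves the claim. □

We next use the following known property of the fast gradient method [20]. Let $G$ be concave on a known convex body of diameter at most 2, and let its returned supergradients satisfy $|G'(x)-G'(y)|\le L|x-y|^\nu$ there. For $0<\eta\le L$, the method finds a feasible point within $\eta$ of the maximum using at most $C(L/\eta)^{2/(1+3\nu)}$ evaluations at feasible points. The constant $C$ is absolute.

**Proposition 12.** *For $0<\varepsilon<1$, a deterministic algorithm finds an $\varepsilon$-optimal point of every problem in $\mathcal P_\nu$ with at most $C_p\varepsilon^{-d/2-2/(1+3\nu)}$ evaluations.*

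*Proof.* Consider the center $a$ of each of the $2^{dK}$ subcubes of $H^0$ of level $K$. Divide $N_a$ and $D_a$ by $\sum u_i^2$, and call the results $N$ and $D$. Then $1\le D\le2$ and $r^*=\max_XN/D\le2p$.

For $0\le\gamma\le2p$, the chain rule gives a supergradient of $N-\gamma D$ as a combination of the $f_i'$ and $g_i'$. Its coefficients are bounded by $C_p$ and are $C_p$-Lipschitz on $X$. This supergradient is therefore $\nu$-Hölder with constant $C_p$.

We run an inexact Dinkelbach iteration [21]. Put $\gamma_0=0$ and $\eta_j=2p(3/4)^j$. Find $x^j$ within $\eta_j/2$ of the maximum of $N-\gamma_jD$, and set

$$
\gamma_{j+1}=\max\{\gamma_j,\ N(x^j)/D(x^j)\}.
$$

We claim that $0\le r^*-\gamma_j\le\eta_j$. This holds for $j=0$. Suppose it holds for $j$, and write $\Delta=r^*-\gamma_j$. If $\Delta\le\eta_j/2$, it holds for $j+1$. Otherwise $N(x^j)-\gamma_jD(x^j)\ge\Delta-\eta_j/2>0$, and

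$$
r^*-\gamma_{j+1}\le\Delta-\tfrac12(\Delta-\eta_j/2)\le\eta_{j+1}.
$$

Stop when $\eta_j\le\varepsilon$. The costs form a geometric series with sum at most $C_p\varepsilon^{-2/(1+3\nu)}$.

Return the best point found over all centers. By (5), some center has $r^*\ge(1-\varepsilon)v$. Since $f\ge N/D$ and $v\ge1$, the returned point has value at least $(1-2\varepsilon)v$. Replace $\varepsilon$ by $\varepsilon/2$ and use (11). □

## 5. Worst-Case Examples

We construct instances containing about $\varepsilon^{-q/2}$ independent convex problems in $m$ variables. One of them has a slightly better optimum than the others. To tell whether a given one is the exception, an algorithm must come close to its hidden solution. The first lemma shows that this costs order $m$ evaluations per problem on average.

Let $m\ge1$ and $\mu=1/(16m)$. Let $\xi^1,\dots,\xi^P$ be independent and uniform on $[0,1]^m$. A *probe* $(j,y)$, with $y\in R^m$, returns the set

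$$
J=\{i\mid |y_i-\xi^j_i|\ge\|y-\xi^j\|-4\mu\}
$$

and the coordinates $\xi_i^j$, $i\in J$. The probe *hits* $j$ if $\|y-\xi^j\|\le1/4$.

**Lemma 13.** *A deterministic procedure that adaptively makes at most $T$ probes hits at most $6T/m$ distinct indices in expectation.*

*Proof.* Given the past answers, all coordinates $\xi_i^j$ are independent, and each is uniform on an interval, possibly a single point. This follows by induction: an answer fixes the coordinates in $J$, hence also $\|y-\xi^j\|$, and restricts each other coordinate of $\xi^j$ separately to an interval.

We show that a probe $(j,y)$ reduces the total length of these intervals by at most 3 in conditional expectation. Put $r_i=|y_i-\xi_i^j|$ and $M_i=\max_{l\ne i}r_l$, with $M_i=-\infty$ if $m=1$. Then $M_i$ is independent of $\xi_i^j$, and $i\in J$ exactly when $r_i\ge M_i-4\mu$.

Suppose that the interval of $\xi_i^j$ has length $L_i>0$, and condition on $M_i$. Let $\lambda_i$ be the length of its part where $|y_i-s|\ge M_i-4\mu$. With probability $\lambda_i/L_i$ the coordinate is disclosed and length $L_i$ is lost. Otherwise $\|y-\xi^j\|=M_i$ and length $\lambda_i$ is lost. The expected loss is thus at most $2\lambda_i$. Since $L_i\le1$,

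$$
\lambda_i\le8\mu+\Pr(r_i>M_i\mid M_i).
$$

The events $\{r_i>M_i\}$ are disjoint. The total expected loss is therefore at most $2(8\mu m+1)=3$.

After $j$ is hit, all $m$ intervals for $\xi^j$ have length at most $1/2$. Each index hit thus accounts for a loss of at least $m/2$, and the lemma follows. □

For a convex function $\psi$ on $R^m$ that is 1-Lipschitz in the Euclidean norm, consider the Moreau envelope

$$
\psi^\mu(y)=\min_{y'}\big\{\psi(y')+|y-y'|^2/(2\mu)\big\}.
$$

We use its standard properties. It is convex, and its gradient has norm at most 1 and is $1/\mu$-Lipschitz. The minimizer $y'$ lies within distance $\mu$ of $y$, and $\inf\psi\le\psi^\mu\le\psi$. The operation preserves order and commutes with adding constants.

Given $\theta_j\in\{0,1/8\}$, let $G_j$ be the envelope of $\max\{\|y-\xi^j\|,\theta_j\}$. Let $G_0$ be the envelope of the distance from $y$ to $[0,1]^m$ in the maximum norm. Then

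$$
0\le G_j-G_0\le1\ \text{ on }R^m,\qquad G_0=0\text{ and }\nabla G_0=0\ \text{ on }[0,1]^m .
$$

We also allow $m=0$. In that case $y$ is absent, $G_0=0$ and $G_j=\theta_j$.

For $\omega\in R^q$ and $0\le s\le1$, put

$$
E(\omega,s)=(1-|\omega|^2)_+^2-(s-|\omega|^2)_+^2 .
$$

This function is nonincreasing in $|\omega|$ and vanishes for $|\omega|\ge1$. Its gradient is bounded and Lipschitz with absolute constants, and

$$
0\le E(\omega,s)\le E(0,s)=1-s^2,\qquad-2\le\partial_sE\le0. \tag{14}
$$

**Example 14.** Let $q=\min\{n,p-1\}$, $0\le m\le n-q$ and $0<\eta\le1$. Write

$$
x=\Big(\frac z{2\sqrt q},\ \frac y{2\sqrt m},\ x'\Big).
$$

Let $X$ be the box given by $z\in[0,1]^q$, $y\in[0,1]^m$ and $x'\in[0,1/(2\sqrt n)]^{n-q-m}$. It lies in the unit ball and has diameter at most 1.

Let $w^1,\dots,w^P$ be the points of $(3\eta\mathbb Z)^q\cap[0,1]^q$. Then $P\ge(3\eta)^{-q}$, and the closed balls of radius $\eta$ around these points are disjoint. Define

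$$
B(z,y)=\sum_{j=1}^PE\Big(\frac{z-w^j}\eta,\ G_j(y)-G_0(y)\Big)-2G_0(y).
$$

Put $\lambda=1/(4p)$. Let $\chi$ be the $C^2$ function on $R$ that equals $\lambda s/(1+\lambda s)$ on $[0,1]$ and is quadratic on each of the two remaining half-lines. Then $-2\lambda^2\le\chi''\le-\lambda^2$. For a constant $\gamma>0$, set

$$
g_i=1+\lambda z_i\ \ (i\le q),\qquad g_i=1\ \ (i>q),
$$

$$
f_i=1\ \ (i<p),\qquad f_p=1+\sum_{i\le q}\chi(z_i)+\gamma\eta^2B(z,y).
$$

On $X$ we have $0\le B\le1$, and the objective function is

$$
f=p+\gamma\eta^2B. \tag{15}
$$

**Lemma 15.** *There is $\gamma\in(0,1)$, depending only on $p$, for which Example 14 has differentiable data on $R^n$ and belongs to $\mathcal P$. It also belongs to $\mathcal P_\nu$ if*

$$
\eta^2m^{(1+3\nu)/2}\le1. \tag{16}
$$

*Proof.* Take $\gamma\le\lambda^2/12$. The data are differentiable, and their values on $X$ lie in $[1,2]$. All functions other than $f_p$ are affine with gradient norm at most 1. It remains to examine $f_p$.

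*Concavity.* Where it exists, the Hessian of $(1-|\omega|^2)_+^2$ is at most $8I_\omega$, where $I_\omega$ is the identity on the $\omega$ coordinates. With $r=s-|\omega|^2>0$, the Hessian of $-r^2$ is $-2\nabla r\nabla r^T+4rI_\omega\preceq4I_\omega$. Since $\nabla E$ is Lipschitz, $E(\omega,s)-6|\omega|^2$ is concave.

On the convex set where $0\le t_j-t_0\le1$ for all $j$, consider

$$
\eta^2\Big[\sum_jE\Big(\frac{z-w^j}\eta,\ t_j-t_0\Big)-2t_0\Big]-6|z|^2 .
$$

Near any point at most one term of the sum is nonzero. This function is therefore locally concave, hence concave. By (14), its partial derivatives in $t_0,\dots,t_P$ are all nonpositive. Substituting the convex functions $t_j=G_j(y)$ shows that $\eta^2B-6|z|^2$ is concave. Since $\sum\chi(z_i)+\lambda^2|z|^2/2$ is concave and $6\gamma\le\lambda^2/2$, the function $f_p$ is concave on $R^n$.

*Smoothness.* On $X$, the gradient of $\sum\chi(z_i)$ with respect to $x$ has norm at most $2q\lambda\le1/2$. Its Lipschitz constant is at most $8q\lambda^2\le1/4$. As $X$ has diameter at most 1, the same bound holds for its $\nu$-Hölder constant.

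On $X$, the $j$th term of $\eta^2B$ has gradient

$$
\big(2\sqrt q\,\eta\,\nabla_\omega E,\ \ 2\sqrt m\,\eta^2\,\partial_sE\,\nabla G_j,\ \ 0\big).
$$

Consider two points of $X$ at distance $r$, and use $\min\{1,t\}\le t^\nu$. Between them, $\nabla E$ changes by at most $C_p(\eta^{-\nu}+m^{\nu/2})r^\nu$. Also $\nabla G_j$ changes by at most $\min\{2,32m^{3/2}r\}\le32m^{3\nu/2}r^\nu$. The displayed gradient thus has norm at most $C_p(\eta+\eta^2\sqrt m)$ and Hölder constant at most

$$
C_p\Big[\eta^{1-\nu}+\eta m^{\nu/2}+\eta^{2-\nu}m^{1/2}+\eta^2m^{(1+\nu)/2}+\eta^2m^{(1+3\nu)/2}\Big].
$$

The terms involving $m$ are absent if $m=0$. Otherwise, (16) gives $\eta\le m^{-(1+3\nu)/4}$, and each term in brackets is at most 1. For the third term this uses $(2-\nu)(1+3\nu)\ge2$.

At most two indices $j$ contribute at a given pair of points. Hence $\nabla(\eta^2B)$ has norm and Hölder constant at most $C_p$ on $X$. Decreasing $\gamma$ so that $\gamma C_p\le1/2$ completes the proof. □

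For a class $\mathcal C$ of problems with given $n$ and $p$, let $T(\mathcal C,\varepsilon)$ be the least $T$ with the following property: some randomized algorithm, on every problem in $\mathcal C$, makes at most $T$ evaluations and returns an $\varepsilon$-optimal point with probability at least $2/3$.

**Theorem 16.** *For each $p\ge2$ there are $c_p,C_p,\varepsilon_p>0$ such that, for all $n\ge1$, $0\le\nu\le1$ and $0<\varepsilon\le\varepsilon_p$, with $q=\min\{n,p-1\}$,*

$$
c_p\le\frac{T(\mathcal P,\varepsilon)}{n\,\varepsilon^{-q/2}}\le C_p,\qquad
c_p\le\frac{T(\mathcal P_\nu,\varepsilon)}{\min\{n,\varepsilon^{-2/(1+3\nu)}\}\,\varepsilon^{-q/2}}\le C_p .
$$

*The upper bounds are attained by deterministic algorithms. The lower bounds hold for differentiable data on a box, even if an evaluation may be made at any $x\in R^n$ and returns the germs of all $f_i,g_i$ at $x$.*

*Proof.* If $n\le d$, both upper bounds follow from Proposition 11. If $n>d$, they follow from Theorem 9 and Proposition 12.

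For the lower bounds, use Example 14 with $\gamma$ from Lemma 15 and $\eta^2=128p\varepsilon/\gamma$. Choose $\varepsilon_p$ so that $\eta\le1/54$. Then $P\ge18$. Take

$$
m=n-q\ \text{ for }\mathcal P,\qquad m=\min\{n-q,\lfloor\eta^{-4/(1+3\nu)}\rfloor\}\ \text{ for }\mathcal P_\nu ,
$$

and put $m_+=\max\{m,1\}$. By Lemma 15, the examples lie in the required class.

Draw $\xi^1,\dots,\xi^P$ independently and uniformly. Let $\Pi_0$ be the instance with all $\theta_j=1/8$. Let $\Pi_l$ be obtained from it by setting $\theta_l=0$. Say that $x$ *hits* $j$ if $|z-w^j|\le\eta$ and $\|y-\xi^j\|\le1/4$, the second condition being void for $m=0$. We establish three facts for $m\ge1$. When $m=0$, facts (b) and (c) follow directly from $G_j=\theta_j$, (14) and (15), and (a) is not needed.

*(a) An evaluation of $\Pi_0$ can be answered with at most one probe.* If $|z-w^j|>\eta$ for all $j$, the data near $x$ do not depend on the $\xi^j$ or the $\theta_j$. Otherwise they depend on them only through one $G_j$ near $y$. On the ball of radius $\mu$ around $y$, this envelope is determined by the values of $\max\{\|y'-\xi^j\|,\theta_j\}$ for $|y'-y|\le2\mu$. For such $y'$, no coordinate outside $J$ attains the norm $\|y'-\xi^j\|$. So the probe $(j,y)$ determines the answer.

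*(b) If $x$ does not hit $l$, then $\Pi_0$ and $\Pi_l$ coincide near $x$.* This is clear if $|z-w^l|>\eta$. Otherwise $\|y'-\xi^l\|>1/4-2\mu\ge1/8$ whenever $|y'-y|\le2\mu$. Thus $\theta_l$ has no effect on $G_l$ near $y$.

*(c) Every $\varepsilon$-optimal point of $\Pi_l$ hits $l$.* By (14) and (15), the optimal value of $\Pi_l$ is $v=p+\gamma\eta^2<2p$, attained at $z=w^l$, $y=\xi^l$. In $\Pi_0$ we have $G_j\ge1/8$ for $j=1,\dots,P$, so $B\le63/64$ on $X$. By (b), a feasible point of $\Pi_l$ that does not hit $l$ has error at least $\gamma\eta^2/64=2p\varepsilon>\varepsilon v$.

Now take an algorithm that succeeds on the class with at most $T$ evaluations. Fix its random choices and count its output as one more evaluation. Let $Z$ be the set of indices hit in its run on $\Pi_0$. By (a) and Lemma 13,

$$
\mathbb E\,\#Z\le6(T+1)/m_+ .
$$

For $m=0$ this holds because a point hits at most one index.

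If $l\notin Z$, then (b) shows that the run on $\Pi_l$ is identical to the run on $\Pi_0$. By (c), it fails. Averaging over a uniform $l\in\{1,\dots,P\}$, the points $\xi^j$ and the random choices gives

$$
\frac23\le\frac{6(T+1)}{m_+P}.
$$

Since $P\ge18$, we obtain $T\ge m_+P/18\ge c_pm_+\varepsilon^{-q/2}$.

Finally, $\max\{n-q,1\}\ge n/p$ and $\lfloor\eta^{-4/(1+3\nu)}\rfloor\ge c_p\varepsilon^{-2/(1+3\nu)}$. These inequalities give both lower bounds. □

## 6. Conclusion

Theorem 9 strengthens the convergence statement of [1] to an explicit bound on all evaluations made by a new branch and bound algorithm. It assumes the known bounds (2), and it allows nondifferentiable data and a feasible body given by separation. For fixed $p$, Theorem 16 gives the optimal order in $n$ and $\varepsilon$ on the classes $\mathcal P$ and $\mathcal P_\nu$. The factor $\ln(1/\varepsilon)$, which is unavoidable for a single general convex program, does not appear in it.

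We do not claim that the dependence on $p$ or $\kappa$ is optimal. The algorithm computes centroids and single-ratio maxima for its stored relaxation, and this work is not counted. Exact centroids are expensive, so the results concern the information needed to solve (P), not practical running time.
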